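# A Short Proof of the End-to-End Error Bound for In Situ Analog Pulse Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The phase of a qubit drive can be learned from the end-to-end propagator alone. The main theorem of Dong, Kang and Niu states that $L+1$ experiments of $M$ shots each determine a smooth phase up to a mean error $O(L^{-2}+M^{-1/2})$, with one order in $L$ lost near the endpoints. We give a short, self-contained proof of this bound. In partial sums of Fourier coefficients, the phase-factor recursion of quantum signal processing is the midpoint scheme for a transport equation, and the noise that it reads is a martingale. No Magnus expansion, Richardson extrapolation or Fisher information is needed. The bound holds up to the endpoints, with the supremum over time inside the expectation. We keep the original experiments and workflow, but fold out-of-band Fourier modes back instead of discarding them. Some correction is necessary: when these modes are discarded, the stated interior bound fails for a linear pulse.

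## I. Introduction

An analog control pulse is usually observed only through the evolution that it generates. Dong, Kang and Niu [1] recover its phase in three stages. They measure the propagator at $L+1$ drive amplitudes, learn $L$ phase factors of a quantum signal processing (QSP) surrogate, and interpolate these by a spline. Their Theorem 1 bounds the error of the whole procedure.

The only argument for this bound that we know of is the one in [1]. It treats the bias by Magnus estimates, whose general term is conjectured, followed by Richardson extrapolation. It treats the noise by a Fisher information calculation for constant phases and a linearized variance recursion whose coefficients are examined numerically.

The phase-factor recursion [2] is a form of layer stripping for the $\mathrm{SU}(2)$ nonlinear Fourier transform [3, 4]. Its stability under rounding is known for polynomial data satisfying an outerness condition [5, 6]. Those results do not apply here, because the analog propagator is not a polynomial, outerness is not assumed, and the noise need not decrease with $L$.

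Here we analyze the recursion as a difference scheme. This viewpoint is classical in inverse scattering [7, 8], as are the study of noisy layer stripping [9] and the triangular kernels of Lemma 2 [10]. The orthogonality used in Lemma 5 appears in [6, Lemma 2.1], and folding is the even extension behind the discrete cosine transform [11]. The sampling grid and the two-sided recursion come from [1]. Our contribution is the combination of these ideas with a martingale argument, which gives one estimate for all $L$ and $M$.

## II. Results

We first fix the model and the estimator. We then state the error bound and its exact relation to the statement in [1].

### Qubit Driven by a Phase-Modulated Pulse

Let $U(t_2,t_1;\omega)$ be the propagator of

$$H(t)=\omega\,(\cos\phi(t)\,X+\sin\phi(t)\,Y).$$

The pulse belongs to the class $\mathscr P_\beta([0,T])$, which means that $\|\phi^{(k)}\|_\infty\le A\beta^k$ for some $A$ and all $k$. Put

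$$N=L+1,\qquad \theta_m=\frac{(2m+1)\pi}{4N},\qquad \omega_m=\frac{L\theta_m}{T}.$$

The numbers $\theta_m$ are called $\omega_m$ in Theorem 1 of [1]. The algorithm there uses them as rotation angles per segment, as we do.

We use the shot-noise model of [1, Sec. G]. Experiment $m=0,\dots,L$ returns

$$\hat U_m=U(T,0;\omega_m)+M^{-1/2}\,(g_{m0}I+\mathrm i g_{m1}X+\mathrm i g_{m2}Y+\mathrm i g_{m3}Z),\tag{1}$$

where the $g_{mi}$ are independent standard normal variables. Since $\phi$ and $\phi+2\pi$ give the same data, phase errors are distances in $\mathbb R/2\pi\mathbb Z$.

Rescale time so that $T=1$, and change basis so that $(X,Y,Z)$ becomes $(Z,X,Y)$. The noise law is unchanged, and the Hamiltonian becomes real and symmetric:

$$H(t)=\omega\,(P(t)-Q(t)),\qquad P=uu^\top,\quad Q=vv^\top,$$

$$u=(\cos\tfrac\phi2,\ \sin\tfrac\phi2)^\top,\qquad v=(-\sin\tfrac\phi2,\ \cos\tfrac\phi2)^\top .$$

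### QSP-Based Learning with Folded Fourier Modes

Put $h=1/L$, $s_j=(j+\frac12)h$ and $n=\lceil L/2\rceil$. For a rank-one orthogonal projector $\Pi$ and a finite sequence $f=(f_0,f_1,\dots)$ of real $2\times2$ matrices, define the sequence

$$(\mathcal L_\Pi f)_j=f_j\,\Pi+f_{j+1}(I-\Pi),$$

which is shorter by one term. The estimator is as follows.

1. **Fourier sums.** With real parts taken entrywise, set
$$S^0_j=\frac1N\sum_{m=0}^{L}\operatorname{Re}\big(e^{\mathrm iL\theta_m}\hat U_m\big)\,\frac{\sin(2j+1)\theta_m}{\sin\theta_m},\qquad 0\le j<n.\tag{2}$$

2. **Layer stripping.** For $k=0,\dots,n-1$, write a leading right singular vector of $S^k_0$ as $(\cos\frac{\hat\psi_k}2,\sin\frac{\hat\psi_k}2)^\top$, breaking ties by a fixed rule. Let $\hat P_k$ be the projector onto it, and set $S^{k+1}=\mathcal L_{\hat P_k}S^k$. Obtain the remaining phases $\hat\psi_{L-1},\dots,\hat\psi_n$ in the same way from the transposed data $\hat U_m^\top$.

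3. **Interpolation.** Lift the phases to real numbers whose consecutive differences lie in $(-\pi,\pi]$. Let $\hat\phi$ be the natural cubic spline through the points $(s_k,\hat\psi_k)$, with its end pieces extended to $[0,1]$. For $L=1$, take a constant.

To compare this with [1], let

$$c_l=\frac1N\sum_{m=0}^L\operatorname{Re}\big(e^{\mathrm i(L-2l)\theta_m}\hat U_m\big).\tag{3}$$

These are the coefficients that [1] obtains by symmetric extension and a Fourier transform. That paper keeps $c_0,\dots,c_L$ and applies the reduction $\mathcal L$ to them. It thereby discards the modes $c_{-l}$ at the start, and at each step it discards the mode $c_0(I-\hat P_k)$, which is shifted to index $-1$.

Our sums are $S^0_j=\sum_{|l|\le j}c_l$. In terms of coefficients, steps 1 and 2 therefore perform the same reduction, except that $c_{-l}$ is added to $c_l$ and the mode shifted to index $-1$ is returned to index $0$. All these modes vanish on exact QSP data, where the two procedures coincide.

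### End-to-End Reconstruction Performance

**Theorem 1 (End-to-end error).** *Let $\phi\in\mathscr P_\beta([0,T])$. There are constants $C_1,C_2$, depending only on $A$ and $\beta T$, such that for all positive integers $L$ and $M$ the estimator above satisfies*

$$\mathbb E\sup_{t\in[0,T]}|\hat\phi(t)-\phi(t)|\le C_1\frac{\beta^2T^2}{L^2}+C_2\frac1{\sqrt M}.\tag{4}$$

This implies both inequalities of [1, Theorem 1]. The first is

$$\sup_{t\in[1/L,\,T-1/L]}\mathbb E\,|\hat\phi(t)-\phi(t)|\le C_1\frac{\beta^2T^2}{L^2}+C_2\frac1{\sqrt M},\tag{5}$$

and the second is the bound $O(\beta T/L+1/\sqrt M)$ on the two boundary intervals.

Two qualifications apply, and neither can be avoided.

- We prove (5) with folding, not for the truncating implementation in [1]. For that implementation (5) is false, with or without Richardson extrapolation (Proposition 6).
- As in [1], the constants are chosen after the pulse. No estimator satisfies (5) with both constants independent of $\beta T$ (Proposition 7).

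The proof of Theorem 1 uses neither proposition.

## III. Discussion

The proof is short because layer stripping is linear once its projectors are given. Signal and noise can then be followed separately, without linearizing the estimator or assuming a relation between $L$ and $M$. The recursion is already accurate to second order, so no second set of experiments at resolution $2L$ is required. Only three derivatives of $\phi$ are used.

The martingale step relies on the Gaussian model (1). Like Theorem 1 of [1], our theorem does not cover state preparation and measurement errors. Proposition 6 concerns points within a few segments of an endpoint, so it does not conflict with the second-order convergence observed in [1] on $[0.1T,0.9T]$.

## IV. Methods

The proof rests on four lemmas, which are proved in the Supplementary Information. Throughout, $T=1$. Constants, including those in $O(\cdot)$, depend only on a bound for $\phi'$, $\phi''$ and $\phi'''$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $(\Delta f)_j=f_{j+1}-f_j$. Split (2) as

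$$S^0=G^0+\xi^0,$$

where $G^0$ comes from the exact propagators and $\xi^0$ from the noise.

### Transport Equation for the Propagator

**Lemma 2 (Kernel).** *On the triangle $t,s\ge0$, $t+s\le1$, there is a real matrix function $\Gamma$ with $\|\Gamma\|_{C^3}\le C$ such that*

$$\partial_t\Gamma=(\partial_s\Gamma)\,Q(t),\qquad \Gamma(t,0)=u(1)u(t)^\top,\tag{6}$$

$$e^{\mathrm i\omega}U(1,0;\omega)=\Gamma(0,0)+\int_0^1\partial_s\Gamma(0,s)\,e^{2\mathrm i\omega s}\,\mathrm ds+v(1)v(0)^\top e^{2\mathrm i\omega}.\tag{7}$$

### Second-Order Accuracy

The noiseless sums are approximate samples of $\Gamma$, and stripping with the true midpoint projectors keeps them so.

**Lemma 3 (Folded sums).** *For $0\le j<n$, we have $G^0_j=\Gamma(0,s_j)+O(h^2)$.*

**Lemma 4 (Midpoint scheme).** *Let $P_k=P(s_k)$ and $G^{k+1}=\mathcal L_{P_k}G^k$. Then $G^k_j=\Gamma(kh,s_j)+O(h^2)$ for $j+k<n$.*

### Stability and Noise Propagation

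The estimated projectors can be very irregular, so the last lemma assumes no regularity.

**Lemma 5 (Arbitrary projectors).** *Let $f^0$ have length at most $n$, and let $f^{k+1}=\mathcal L_{\Pi_k}f^k$ for real rank-one orthogonal projectors $\Pi_k$.*

*(a) We have $|f^k_0|\le|f^0_0|+n\max_j|(\Delta f^0)_j|$.*

*(b) If $f^0=\xi^0$ and each $\Pi_k$ is a function of $f^0_0,\dots,f^k_0$, then $\mathbb E\max_{k<n}|f^k_0|^2\le8/M$.*

---

# Supplementary Information

## A. Preliminaries

We use the identity

$$\sum_{m=0}^{p-1}\cos(2m+1)x=\frac{\sin2px}{2\sin x}.\tag{8}$$

It gives the first formula below. The second is the Dirichlet kernel.

$$\sum_{m=0}^{L}\cos2l\theta_m=0\quad(l\in\mathbb Z,\ 0<|l|<2N),\qquad \frac{\sin(2j+1)\theta}{\sin\theta}=\sum_{|l|\le j}\cos2l\theta.\tag{9}$$

We also use two textbook facts. The sums $\sum_{m<p}\frac{\sin(2m+1)x}{2m+1}$ are bounded uniformly in $p$ and $x$ [12]. A martingale $W_0,\dots,W_p$ satisfies Doob's inequality $\mathbb E\max_k|W_k|^2\le4\,\mathbb E|W_p|^2$.

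## B. Proof of Theorem 1

Phase errors are at most $\pi$, so we may assume that $h$ is below a fixed small constant. For $k<n$, put

$$\varepsilon_k=\|\hat P_k-P_k\|_{\mathrm{op}}=\big|\sin\tfrac12(\hat\psi_k-\phi(s_k))\big|.$$

Let $\xi^{k+1}=\mathcal L_{\hat P_k}\xi^k$. Since $(\mathcal L_{\hat P_i}-\mathcal L_{P_i})f=(\Delta f)(P_i-\hat P_i)$, induction gives the exact decomposition

$$S^k=G^k+\xi^k+\sum_{i<k}\mathcal L_{\hat P_{k-1}}\cdots\mathcal L_{\hat P_{i+1}}\big[(\Delta G^i)(P_i-\hat P_i)\big].\tag{10}$$

We examine the entry of index $0$ in each term.

*Signal.* By Lemma 4, Taylor expansion at $(s_k,0)$, and (6),

$$G^k_0=\Gamma(s_k,0)+\tfrac h2\,\partial_s\Gamma(s_k,0)P_k+O(h^2)=p_k\,u(s_k)^\top+O(h^2),$$

where $p_k=u(1)+O(h)$. In particular, $|p_k|\ge\frac12$.

*Noise.* The sequence $S^k-\xi^k$ is determined by $\hat P_0,\dots,\hat P_{k-1}$. By induction, $\hat P_k$ is therefore a function of $\xi^0_0,\dots,\xi^k_0$. By Lemma 5(b), the variable $\Xi=\max_{k<n}|\xi^k_0|$ satisfies $\mathbb E\,\Xi\le\sqrt{8/M}$.

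*Earlier errors.* Lemma 4 gives $\Delta G^i=O(h)$ and $\Delta^2G^i=O(h^2)$ entrywise. By Lemma 5(a), the $i$th summand in (10) contributes at most $C(h+nh^2)\varepsilon_i\le Ch\varepsilon_i$.

Together these give

$$S^k_0=p_k\,u(s_k)^\top+E_k,\qquad |E_k|\le\Xi+Ch^2+Ch\sum_{i<k}\varepsilon_i .$$

A unit vector $\hat v$ in the kernel of $\hat P_k$ minimizes $|S^k_0x|$ over unit vectors $x$. Hence

$$\tfrac12\varepsilon_k\le|p_k\,u(s_k)^\top\hat v|\le|S^k_0\hat v|+|E_k|\le|S^k_0\,v(s_k)|+|E_k|\le2|E_k|.$$

The discrete Gronwall inequality now yields $\max_{k<n}\varepsilon_k\le C(h^2+\Xi)$. The phase error at $s_k$ is at most $\pi\varepsilon_k$.

Since $H$ is symmetric, $U(1,0;\omega)^\top$ is the propagator of the reversed pulse $\phi(1-t)$. Transposition preserves the noise law, so the same argument covers the remaining phases. Thus $\eta=\max_{k<L}|\hat\psi_k-\phi(s_k)|$ satisfies

$$\mathbb E\,\eta\le C(h^2+M^{-1/2}).$$

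It remains to show that $\sup|\hat\phi-\phi|\le C(\eta+h^2)$. This is trivial if $\eta\ge1$. Otherwise, since $h$ is small, the lifted phases lie within $\eta$ of the values $\phi(s_k)$, up to one common multiple of $2\pi$. Their piecewise linear interpolant is then within $C(\eta+h^2)$ of $\phi$. The second derivatives $\mu_k$ of the spline at its knots vanish at both ends and satisfy

$$\mu_{k-1}+4\mu_k+\mu_{k+1}=6h^{-2}(\hat\psi_{k-1}-2\hat\psi_k+\hat\psi_{k+1}).$$

Diagonal dominance gives $h^2\max|\mu_k|\le C(\eta+h^2)$, and the spline differs from the linear interpolant by at most $Ch^2\max|\mu_k|$.

Finally, the rescaled pulse has $k$th derivative at most $A(\beta T)^k$, so $C$ depends only on $A$ and $\beta T$. This proves (4) with $C_1=C/(\beta T)^2$ and $C_2=C$. ∎

## C. Constructing the Kernel

*Proof of Lemma 2.* Put $q=\phi'/2$, so that $u'=qv$ and $v'=-qu$. Consider the following Volterra system for $\mathbb R^2$-valued functions on the triangle:

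$$a(t,s)=-q(1-s)\,v(1)-\int_t^{1-s}q(r)\,b(r,s)\,\mathrm dr,$$

$$b(t,s)=q(t+s)\,u(1)+\int_t^{t+s}q(r)\,a(r,t+s-r)\,\mathrm dr.$$

For $\rho\ge1$, give $C^2$ the norm $\max_{|\alpha|\le2}\rho^{-|\alpha|}\sup e^{\rho t}|\partial^\alpha f|$. Differentiating either integral $d\le2$ times produces integrals of derivatives of order $d$, and endpoint terms of order below $d$. All are evaluated at times at least $t$. The integral operator therefore has norm at most $C/\rho$. For large $\rho$ it is a contraction, so the system has a solution with $C^2$ norm at most $C$.

This solution satisfies $\partial_ta=qb$ and $\partial_tb=\partial_sb-qa$. Hence $y=a\,u(t)^\top+b\,v(t)^\top$ obeys

$$\partial_ty=(\partial_sy)\,Q,\qquad y(t,0)\,Q=u(1)u'(t)^\top,\qquad y(t,1-t)\,P=v(1)v'(t)^\top.\tag{11}$$

Set $\Gamma(t,s)=u(1)u(t)^\top+\int_0^sy(t,r)\,\mathrm dr$. Then $\partial_s\Gamma=y$ and, by (11), $\partial_t\Gamma=yQ$. This gives (6) and the $C^3$ bound.

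Now let

$$F(t)=u(1)u(t)^\top+\int_0^{1-t}y(t,s)\,e^{2\mathrm i\omega s}\,\mathrm ds+v(1)v(t)^\top e^{2\mathrm i\omega(1-t)}.$$

Differentiate in $t$ and integrate $(\partial_sy)Q$ by parts. By (11), the endpoint terms cancel the terms containing $u'$ and $v'$. What remains is $F'=-2\mathrm i\omega FQ$, and $F(1)=I$. The function $e^{\mathrm i\omega(1-t)}U(1,t;\omega)$ solves the same terminal value problem. Taking $t=0$ gives (7). ∎

## D. Accuracy of the Folded Sums and the Midpoint Scheme

*Proof of Lemma 3.* Insert (7) into (2). By (9), the first term of (7) contributes $\Gamma(0,0)$ and the last contributes $0$. For the middle term, put

$$y(s)=\partial_s\Gamma(0,s),\quad r=s_j\le\tfrac12,\quad \lambda_m=2L\theta_m=\frac{(2m+1)\pi}{2(1+h)},\quad y_m=\int_0^1y(s)\cos\lambda_ms\,\mathrm ds,$$

for all $m\ge0$. Then

$$G^0_j-\Gamma(0,0)=\frac1N\sum_{m=0}^{L}\frac{y_m\sin\lambda_mr}{\sin\theta_m},\qquad \Gamma(0,r)-\Gamma(0,0)=\frac1N\sum_{m=0}^{\infty}\frac{y_m\sin\lambda_mr}{\theta_m}.$$

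The second formula is Parseval's identity for $y\mathbf 1_{[0,1]}$ and $\mathbf 1_{[0,r]}$ in the orthogonal basis $(\cos\lambda_ms)_{m\ge0}$ of $L^2[0,1+h]$. Subtracting,

$$G^0_j-\Gamma(0,r)=\frac h{2N}\sum_{m=0}^\infty w(\theta_m)\,\lambda_my_m\sin\lambda_mr,\qquad w(\theta)=\frac{\mathbf 1_{\theta<\pi/2}}{\theta\sin\theta}-\frac1{\theta^2}.$$

The function $w$ is smooth at $0$, has bounded variation on $(0,\infty)$, and tends to $0$ at infinity. By Abel summation, it suffices to bound the partial sums of $\lambda_my_m\sin\lambda_mr$ by a constant.

Two integrations by parts give

$$\lambda_my_m=y(1)\sin\lambda_m+\frac1{\lambda_m}\Big(y'(1)\cos\lambda_m-y'(0)-\int_0^1y''(s)\cos\lambda_ms\,\mathrm ds\Big).$$

Multiply by $\sin\lambda_mr$ and convert products to sums. The first term gives multiples of $\cos(2m+1)x$ with $x=\frac{\pi(1\pm r)}{2(1+h)}\in[\frac\pi8,\frac{3\pi}4]$, whose partial sums are bounded by (8). The others give terms $\frac{\sin(2m+1)x}{2m+1}$ with weights independent of $m$ and of bounded total mass. Their partial sums are bounded by Section A. ∎

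*Proof of Lemma 4.* Write $\Gamma^k_j=\Gamma(kh,s_j)$ and $Q_k=I-P_k$. Integrating (6) along the lines of constant $s$ and of constant $t+s$ gives

$$(\Gamma^{k+1}_j-\Gamma^k_j)\,P_k=\int_{kh}^{(k+1)h}\partial_s\Gamma(t,s_j)\,Q(t)P_k\,\mathrm dt,$$

$$(\Gamma^{k+1}_j-\Gamma^k_{j+1})\,Q_k=-\int_{kh}^{(k+1)h}\partial_s\Gamma(t,s_{j+k+1}-t)\,P(t)Q_k\,\mathrm dt.$$

Both integrands are $C^2$ and vanish at the midpoint $t=s_k$, so both integrals are $O(h^3)$. Adding the two equations gives $\Gamma^{k+1}=\mathcal L_{P_k}\Gamma^k+O(h^3)$.

Let $\|f\|_k=\max_j\max\{|f_ju(s_k)|,\ |f_jv(s_k)|\}$. The map $\mathcal L_{P_k}$ does not increase this norm, and $\|f\|_{k+1}\le(1+Ch)\|f\|_k$. Therefore

$$\|G^{k+1}-\Gamma^{k+1}\|_{k+1}\le(1+Ch)\,\|G^k-\Gamma^k\|_k+Ch^3.$$

The initial error is $O(h^2)$ by Lemma 3, and there are fewer than $1/h$ steps. ∎

## E. Orthogonality and the Noise Martingale

*Proof of Lemma 5.* Let $u_k$ and $v_k$ be unit vectors spanning the range and the kernel of $\Pi_k$, and put $d^k=\Delta f^k$. By the definition of $\mathcal L$,

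$$f^{k+1}_0-f^k_0=(d^k_0v_k)\,v_k^\top,\qquad d^{k+1}_ju_k=d^k_ju_k,\qquad d^{k+1}_jv_k=d^k_{j+1}v_k.\tag{12}$$

Thus the increment $d^k_0v_k$ and the new sequence $d^{k+1}$ consist of disjoint sets of orthonormal coordinates of $d^k$.

(a) It follows that $\sum_k|d^k_0v_k|^2\le\sum_j|d^0_j|^2\le n\max_j|d^0_j|^2$. There are fewer than $n$ increments, so the Cauchy–Schwarz inequality gives the claim.

(b) We first find the law of $\xi^0$. The noise in $\operatorname{Re}(e^{\mathrm iL\theta_m}\hat U_m)$ is

$$\nu_m=M^{-1/2}\big[\cos(L\theta_m)\,(g_{m0}I+g_{m2}\,\mathrm iY)-\sin(L\theta_m)\,(g_{m1}X+g_{m3}Z)\big].$$

The matrices $I,\mathrm iY,X,Z$ are real, mutually orthogonal, and of norm $\sqrt2$. By (9),

$$\xi^0_0=\frac1N\sum_m\nu_m,\qquad \xi^0_j-\xi^0_{j-1}=\frac2N\sum_m\nu_m\cos2j\theta_m.$$

For $0\le j,l<n$ we have $j+l<L$, so (9) also gives

$$\sum_{m=0}^L\cos2j\theta_m\,\cos2l\theta_m\,\frac{1\pm\cos2L\theta_m}2=\begin{cases}N/2,&j=l=0,\\ N/4,&j=l>0,\\ 0,&j\ne l.\end{cases}$$

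Hence all entries of $\xi^0_0$ and of $d^0=\Delta\xi^0$ are independent centered Gaussians. Those of $d^0$ have variance $\sigma^2=2/(NM)$, and those of $\xi^0_0$ have variance $\sigma^2/2$.

We claim that, conditionally on $f^0_0,\dots,f^k_0$, the entries of $d^k$ are independent $\mathcal N(0,\sigma^2)$ variables. This holds for $k=0$. Suppose it holds for $k$. The conditioning fixes $u_k$ and $v_k$. By (12) and rotation invariance, the entries of $d^k_0v_k$ and $d^{k+1}$ are then jointly independent $\mathcal N(0,\sigma^2)$ variables. Conditioning also on $f^{k+1}_0$ reveals only $d^k_0v_k$, so the claim holds for $k+1$.

Consequently $f^k_0$ is a martingale whose increments have mean square $2\sigma^2$. Also $\mathbb E|f^0_0|^2=2\sigma^2$. Doob's inequality and $n\le N/2$ give

$$\mathbb E\max_{k<n}|f^k_0|^2\le8n\sigma^2\le8/M.\qquad∎$$

This completes the proof of Theorem 1.

## F. Necessity of the Two Qualifications

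### 1. Truncation leaves a first-order error in the interior region

In our notation, the recursion of [1, Sec. H] starts from the coefficients $c_0,\dots,c_L$ in (3). At each step it forms $\Pi=c_0^\top c_0/\operatorname{Tr}(c_0^\top c_0)$, reads a phase $\psi_k$ from the leading eigenvector of $\Pi$, and replaces $c_l$ by $c_l\Pi+c_{l+1}(I-\Pi)$. The argument below is unchanged if $\Pi$ is replaced by the projector onto that eigenvector.

Let $\phi_L$ be a cubic spline with knots at the midpoints that interpolates the resulting phases. Any end conditions are allowed.

**Proposition 6.** *Let $T=1$ and $\phi(t)=t$, with noiseless data. Neither $\phi_L$ nor its Richardson extrapolation $2\phi_{2L}-\phi_L$ approximates $\phi$ uniformly to $o(1/L)$ on $[1/L,6/L]$.*

*Proof.* Fix $l\ge0$ and let $y(s)=\partial_s\Gamma(0,s)$. By (3), (7) and (8), for $L>l$,

$$c_l=\delta_{l0}\,\Gamma(0,0)+h\int_0^Ly(hx)\,\frac{\sin\pi(x-l)}{2N\sin\frac{\pi(x-l)}{2N}}\,\mathrm dx.$$

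The part of the integral with $x-l>R$ is $O(1/R)$ uniformly in $L$. This follows by integration by parts, since the denominator is increasing there and at least $2R$. On bounded intervals the integrand converges uniformly. Hence

$$c_l=\delta_{l0}\,\Gamma(0,0)+h\gamma_l\,y(0)+o(h),\qquad \gamma_l=1-\int_l^\infty\frac{\sin\pi x}{\pi x}\,\mathrm dx .$$

The integral over $[l,\infty)$ is an alternating series with decreasing terms, so $\gamma_l-1$ is nonzero and has sign $(-1)^{l+1}$.

Put $p=u(1)$. The columns of $\Gamma(0,0)$ are $(p,0)$, and by (11) the second column of $y(0)$ is $p/2$. We claim that after any fixed number $k$ of steps, the columns of $c_0$, and of $c_l$ for each fixed $l\ge1$, are

$$c_0=\Big(p+O(h),\ \tfrac h2(\gamma_0+\dots+\gamma_k)\,p+o(h)\Big),\qquad c_l=\Big(O(h),\ \tfrac h2\gamma_{k+l}\,p+o(h)\Big).$$

Indeed, these formulas imply $\det c_0=o(h)$, and hence $c_0\Pi=c_0+o(h)$. They also imply $\Pi=\operatorname{diag}(1,0)+O(h)$. The next step therefore gives the same formulas with $k+1$ in place of $k$.

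It follows that $\psi_k=h(\gamma_0+\dots+\gamma_k)+o(h)$, and so

$$\psi_5-4\psi_4+6\psi_3-4\psi_2+\psi_1=h\,(\gamma_5-3\gamma_4+3\gamma_3-\gamma_2)+o(h).$$

The coefficient of $h$ is positive because the signs of $\gamma_l-1$ alternate. Fourth differences annihilate cubics, so $\phi_L$ is not within $o(h)$ of any single cubic on $[s_1,s_5]$. This proves the claim for $\phi_L$.

Suppose now that $2\phi_{2L}-\phi_L=t+o(h)$ on $[h,6h]$. The knots of $\phi_{2L}$ are odd multiples of $h/4$, so $\phi_{2L}$ is a single cubic within distance $h/4$ of each of $s_2,s_3,s_4$. The two pieces of $\phi_L$ that meet at such a point each agree with the same cubic $2\phi_{2L}-t$, up to $o(h)$, on an interval of length $h/4$. By equivalence of norms on cubics in $t/h$, these pieces agree with each other up to $o(h)$ on $[h,6h]$. Then $\phi_L$ is within $o(h)$ of one cubic on $[s_1,s_5]$, a contradiction. ∎

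### 2. The constants must depend on $\beta T$

**Proposition 7.** *For a suitable fixed $A$, no estimator based on the data (1) satisfies (5) for all pulses with $C_1$ and $C_2$ both independent of $\beta T$.*

*Proof.* Take $T=1$, a large integer $K$, and $f_\tau(t)=4\arctan e^{K(t-\tau)}$ for $\tau\in\{\frac13,\frac23\}$. In the original basis and the frame $e^{-\mathrm if_\tau Z/2}$, the Hamiltonian is $\omega X-K\operatorname{sech}(K(t-\tau))\,Z$.

The Rosen–Zener formula [13] states that, under $\omega X+\kappa\operatorname{sech}(Kt)Z$ on the whole line, the transition probability between the eigenstates of $X$ is $\sin^2(\pi\kappa/K)\operatorname{sech}^2(\pi\omega/K)$. It vanishes for $\kappa=-K$. The whole-line propagator in the interaction picture therefore commutes with $X$, and so does not depend on $\tau$. The tails outside $[0,1]$ contribute $O(e^{-K/3})$, as do the differences between the endpoint phases. Thus the two propagators on $[0,1]$ differ by $O(e^{-K/3})$, uniformly in $\omega$.

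Let $\chi$ be a real Schwartz function whose Fourier transform equals $1$ near $0$ and is supported in $[-1,1]$. Put $\beta=K^2$, and let $\phi_\tau$ be the convolution of $f_\tau$ with $\beta\chi(\beta t)$. Bernstein's inequality gives $\|\phi_\tau^{(k)}\|_\infty\le A\beta^k$ with $A=2\pi\|\chi\|_1$. All higher moments of $\chi$ vanish and $f_\tau^{(p)}=O(K^p)$, so Taylor's theorem gives $\|\phi_\tau-f_\tau\|_\infty=O(K^{-p})$ for every $p$. Replacing $f_\tau$ by $\phi_\tau$ changes a propagator by at most $\omega$ times this amount.

Take $L=K^3$ and $M=K$. The means of the two Gaussian data sets differ by $O(K^{-p})$ for every $p$, so their total variation distance tends to $0$. At $t=\frac13$, however, the two pulses tend to $\pi$ and $0$. Every estimator therefore has mean error at least $\pi/2-o(1)$ on one of them. With fixed $C_1$ and $C_2$, the right side of (5) tends to $0$. ∎
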